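# Threshold functions for which a functional central limit theorem justifies open-end monitoring based on the empirical distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holmes, Kojadinovic and Verhoijsen monitor the distribution function of a stationary time series by comparing a retrospective CUSUM detector with a multiple of $t^{3/2+\eta}$. Their theory rests on a strong approximation. We determine the thresholds $t^{3/2}h(t)$, with $h$ continuous and nondecreasing, for which a functional central limit theorem can replace that approximation. For the class of absolutely regular series, this is possible if and only if $\int_1^\infty t^{-1}h(t)^{-2}dt<\infty$. For the class of strongly mixing series, it is possible if and only if $\int_1^\infty t^{-1}h(t)^{-q}dt<\infty$ for some $q<2$. For the class of ergodic series, it is possible for no $h$. No mixing rate is assumed. The counterexamples produce a false alarm almost surely in the first two cases, and with probability tending to one along a sequence of learning sample sizes in the third.

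## 1. Introduction

Since Chu, Stinchcombe and White (1996), monitoring has often been treated as a testing problem. A learning sample $X_1,\dots,X_m$ in $\mathbb R^d$ is available, further observations arrive one at a time, and an alarm is raised when a detector crosses a threshold. The probability of ever raising an alarm should be small under

$$H_0:\ (X_i)\text{ is a stationary time series.}$$

A *closed-end* procedure stops after a fixed multiple of $m$ observations, and its null asymptotics usually follow from a functional central limit theorem (FCLT). An *open-end* procedure may run forever.

It is commonly held that an FCLT is not enough in the open-end case; see Remark 2.2 of Gösmann, Kley and Dette (2021). Authors therefore add a strong approximation (Holmes and Kojadinovic, 2021), a Hájek–Rényi inequality (Kirch and Weber, 2018), a rate of convergence in the FCLT (Kutta and Kokoszka, 2025), or dependence conditions that yield a maximal inequality (Zhang, Kutta and Shao, 2026). We know of no earlier work that determines when such an addition is needed.

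Our starting point is the work of Holmes, Kojadinovic and Verhoijsen (2022), HKV for short, on monitoring the distribution function (d.f.). They find the null limit of their statistic for the threshold $t^{3/2+\eta}$ under a strong approximation, which they verify for strong mixing coefficients $O(r^{-a})$ with $a>3$. They remark that $t^\eta$ could be lowered to $\sqrt{\log\log t}$, and they conjecture a limit for a Kolmogorov–Smirnov version of the detector. For evaluation points chosen from the data, they pass from strong mixing to absolute regularity.

The aim of this work is to find how far the assumption and the threshold can be weakened together. For continuous nondecreasing $h:[1,\infty)\to[1,\infty)$ and $q>0$, let

$$I_q(h)=\int_1^\infty\frac{dt}{t\,h(t)^q}.$$

Consider stationary series whose long-run covariances exist and whose sequential empirical process satisfies the FCLT. For the detectors of HKV, with a consistent estimator of a nonsingular long-run covariance matrix where one is needed, we obtain the following classification.

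| Class of series | The threshold $t^{3/2}h(t)$ works for the whole class |
|---|---|
| absolutely regular | if and only if $I_2(h)<\infty$ |
| strongly mixing | if and only if $I_q(h)<\infty$ for some $q<2$ |
| ergodic | for no $h$ |

Thus an FCLT does suffice for the threshold of HKV under strong mixing, however slow. Without mixing, it suffices for no threshold. The two mixing conditions give different answers.

Rates in the strong law for bounded mixing sequences are classically derived from mixing rates (Berbee, 1987; Rio, 1995). Berkes and Philipp (1998) obtain limit theorems without rates under the stronger $\phi$-mixing condition. Our examples add rare excursions to the partial sums, in the spirit of the coboundary constructions of Volný and Samek (2000), Giraudo and Volný (2014) and Giraudo (2016). The shape of the excursions is borrowed from the Hilbert kernel in Menchoff's (1923) divergent orthogonal series.

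The second section defines the detectors and states the sufficient conditions. The third states the counterexamples, and the fourth contains concluding remarks. Proofs are given in the appendices.

Stationary series are indexed by $\mathbb Z$, intervals of time indices consist of integers, and $\rightsquigarrow$ denotes weak convergence as $m\to\infty$. Results of HKV are numbered as in their arXiv version.

## 2. The detectors, the threshold function and related asymptotics

### 2.1 The detectors and the threshold function

Let $F$ be the d.f. of $X_1$ and let

$$S_k(x)=\sum_{i=1}^k\{\mathbf 1(X_i\le x)-F(x)\}.$$

For points $\mathcal P=(x_1,\dots,x_p)$, write $S_k^{\mathcal P}=(S_k(x_1),\dots,S_k(x_p))$. Let $\Sigma_m$ be a random positive-definite $p\times p$ matrix, and put $\|y\|_V=(y^\top Vy/p)^{1/2}$. For $k>m$, the detectors of HKV are

$$D_m^{\mathcal P}(k)=m^{-3/2}\max_{m\le l<k}\|kS_l^{\mathcal P}-lS_k^{\mathcal P}\|_{\Sigma_m^{-1}},\qquad D_m^{\sup}(k)=m^{-3/2}\max_{m\le l<k}\sup_{x}|kS_l(x)-lS_k(x)|.$$

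The unknown $F$ cancels in both. The points $\mathcal P$ may be replaced by random points $\mathcal P_m$, such as empirical quantiles of the learning sample.

Let $\mathcal H$ be the set of continuous nondecreasing functions $h:[1,\infty)\to[1,\infty)$. For $h\in\mathcal H$ and each detector, set

$$T_m(h)=\sup_{k>m}\frac{D_m(k)}{(k/m)^{3/2}h(k/m)},$$

with the corresponding superscript. With critical value $z$, an alarm is raised if and only if $T_m(h)>z$. We also use the one-point statistic

$$T_m^x(h)=\sup_{k>m}\max_{m\le l<k}\frac{|S_l(x)-(l/k)S_k(x)|}{\sqrt k\,h(k/m)}.$$

It satisfies

$$T_m^{\sup}(h)\ge T_m^x(h),\qquad T_m^{\mathcal P}(h)\ge \{p(\Sigma_m)_{11}\}^{-1/2}\,T_m^{x_1}(h),\tag{2.1}$$

where the second bound follows from the Cauchy–Schwarz inequality.

### 2.2 Asymptotics under the null

Let $\mathcal X$ be either a finite subset of $\mathbb R^d$ or $\mathbb R^d$ itself, and let $\|\cdot\|$ be the supremum norm over $\mathcal X$.

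**Condition 2.1 (FCLT on $\mathcal X$).** The series is stationary, and for all $x,y\in\mathcal X$ the finite limit

$$\Gamma(x,y)=\lim_{R\to\infty}\sum_{|r|\le R}\operatorname{Cov}\{\mathbf 1(X_0\le x),\mathbf 1(X_r\le y)\}$$

exists. Moreover, $m^{-1/2}S_{\lfloor ms\rfloor}(x)\rightsquigarrow K(s,x)$ in $\ell^\infty([0,1]\times\mathcal X)$, where $K$ is a tight centered Gaussian process with covariance $\min(s,t)\Gamma(x,y)$.

We extend $K$ to all $s\ge0$ with the same covariance, and write $\Sigma^{\mathcal P}=(\Gamma(x_i,x_j))_{i,j}$.

Let $\alpha_r$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(X_i,i\le0)$ and $B\in\sigma(X_i,i\ge r)$. Let $\beta_r$ be the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge r}$ and the product of their laws. The series is *strongly mixing* if $\alpha_r\to0$ and *absolutely regular* if $\beta_r\to0$.

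**Condition 2.2 (Dependence and threshold).** The series is stationary, $h\in\mathcal H$, and one of the following holds:

- (a) the series is absolutely regular and $I_2(h)<\infty$;
- (b) the series is strongly mixing and $I_q(h)<\infty$ for some $q\in(0,2)$.

The next two results are proven in Appendix A. The first says that a Hájek–Rényi bound is then automatic.

**Proposition 2.3.** *Assume Condition 2.2 and $\max_{k\le n}\|S_k\|=O_{\mathbb P}(\sqrt n)$. Then, for every $\varepsilon>0$,*

$$\lim_{\tau\to\infty}\ \sup_{m\ge1}\ \mathbb P\left(\sup_{k>m\tau}\frac{\max_{l\le k}\|S_l\|}{\sqrt k\,h(k/m)}>\varepsilon\right)=0.$$

The proof uses no moments and applies unchanged to the partial sums of any real stationary sequence. Take $m=1$. Then a strongly mixing sequence that satisfies Donsker's theorem with normalization $\sqrt n$ has partial sums $o\{\sqrt n(\log n)^{1/2+\varepsilon}\}$ almost surely, for every $\varepsilon>0$.

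**Theorem 2.4.** *Assume Condition 2.2, and let $W$ be a $p$-dimensional standard Brownian motion.*

*(i) If Condition 2.1 holds on $\{x_1,\dots,x_p\}$, $\Sigma^{\mathcal P}$ is positive-definite and $\Sigma_m\to\Sigma^{\mathcal P}$ in probability, then*

$$T_m^{\mathcal P}(h)\rightsquigarrow\mathcal L_{p,h}=\sup_{1\le s\le t<\infty}\frac{\|tW(s)-sW(t)\|_{\mathrm{Id}}}{t^{3/2}h(t)}.$$

*(ii) If Condition 2.1 holds on $\mathbb R^d$, then*

$$T_m^{\sup}(h)\rightsquigarrow\sup_{1\le s\le t<\infty}\sup_x\frac{|tK(s,x)-sK(t,x)|}{t^{3/2}h(t)}.$$

*(iii) If the assumptions of (i) and (ii) hold, $\Gamma$ is continuous and $\mathcal P_m\to\mathcal P$ in probability, then $T_m^{\mathcal P_m}(h)\rightsquigarrow\mathcal L_{p,h}$.*

*The limits are almost surely finite.*

**Remark 2.5.** Condition 2.1 holds on finite sets if $\sum_r\alpha_r<\infty$ (Doukhan, Massart and Rio, 1994). It holds on $\mathbb R^d$ if the margins of $F$ are continuous and $\alpha_r=O(r^{-a})$ with $a>1$ (Bücher, 2015). In that case $\Gamma$ is continuous, being a uniformly convergent series of continuous functions, and part (ii) proves the conjecture in Remark 2.13 of HKV.

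**Remark 2.6.** HKV treat random points through their Condition 3.3. For a random point $\hat x_m$ estimating $x$, it requires

$$\sup_{k>m}k^{-1/2}\max_{l\le k}|S_l(\hat x_m)-S_l(x)|=o_{\mathbb P}(1).$$

This fails for independent uniform observations and an empirical quantile $\hat x_m$, contrary to their Proposition 3.4. Given the learning sample, the later increments of $S_l(\hat x_m)-S_l(x)$ are i.i.d. and nondegenerate, so the supremum is infinite by the law of the iterated logarithm. Part (iii) gives the limit in their Proposition 3.7 without that condition.

## 3. The case of smaller thresholds or weaker dependence assumptions: counterexamples

The following theorem is our main result. It is proven in Appendices B and C.

**Theorem 3.1.** *Let $h\in\mathcal H$. In each case below, there is a stationary univariate series with standard uniform margins that satisfies Condition 2.1 on $\mathbb R$, has $\Sigma^{\mathcal P}$ positive-definite for all distinct points of $(0,1)$, and has the stated properties.*

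*(a) If $I_2(h)=\infty$, the series is absolutely regular with $\beta_r=o(1/r)$ and, almost surely,*

$$T_m^x(h)=\infty\quad\text{for all }m\ge1\text{ and all }x\in(0,1).\tag{3.1}$$

*(b) If $I_q(h)=\infty$ for all $q\in(0,2)$, the series is strongly mixing and (3.1) holds almost surely.*

*(c) For arbitrary $h$, the series is a measurable function of the shifts of an i.i.d. sequence, hence ergodic. There are deterministic $m_i\to\infty$ such that, almost surely, $T_{m_i}^x(h)\to\infty$ uniformly for $x$ in compact subsets of $(0,1)$.*

By (2.1), all three detectors raise a false alarm almost surely in cases (a) and (b). This holds for every critical value, every choice of points in $(0,1)$ and every $\Sigma_m$.

In case (c), the false alarm probability tends to one along $(m_i)$ for every fixed critical value. For the $p$-point detectors this conclusion needs $\Sigma_m=O_{\mathbb P}(1)$ and points converging in probability to points of $(0,1)$. It applies, in particular, when the true $\Sigma^{\mathcal P}$ is used.

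Call $h$ *admissible* for a class of series if $T_m^{\sup}(h)=O_{\mathbb P}(1)$ for every member that satisfies Condition 2.1 on $\mathbb R^d$. Theorems 2.4 and 3.1 give the following.

**Corollary 3.2.** *A function $h\in\mathcal H$ is admissible for absolutely regular series if and only if $I_2(h)<\infty$. It is admissible for strongly mixing series if and only if $I_q(h)<\infty$ for some $q\in(0,2)$. It is never admissible for ergodic series.*

For example, a function equal to $\sqrt{\log t}\,\log\log t$ for large $t$ is admissible under absolute regularity but not under strong mixing.

**Remark 3.3.** The factor $\sqrt{\log\log t}$, which HKV suggest under their strong approximation, is not admissible even when $\beta_r=o(1/r)$. For this factor, the rate in Theorem 3.1(a) cannot be made summable. Indeed, if $\sum_r\alpha_r<\infty$, then $S_k(x)=O(\sqrt{k\log\log k})$ almost surely for each $x$ (Rio, 1995), so $T_m^x(h)$ is finite.

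All three series are built by inserting rare pulses into an independent sequence. At time scale $n$, a pulse moves the partial sums by $\lambda\sqrt n$ and then brings them back. The FCLT notices such a pulse only on windows of length about $\lambda^2n$, so most windows of that length must contain none. A false alarm requires a pulse in a window of length $n$. How likely this can be depends on how strongly pulses may cluster:

- In (a), the pulses are placed independently, and the probability is about $\lambda^{-2}$.
- In (b), they follow a renewal process whose past and future have maximal correlation $O(\gamma)$, and the probability is about $\lambda^{-2+2\gamma}$.
- In (c), they come in long bursts, and the probability does not depend on $\lambda$.

## 4. Concluding remarks

- The classification concerns the detectors of Section 2.1 and nondecreasing $h$. It is not a lower bound for all monitoring procedures.
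- Theorem 3.1(c) asserts failure along a subsequence only. This is enough to rule out any finite weak limit.
- Like HKV, we assume in Theorem 2.4 that $\Sigma_m$ is consistent. We do not address the estimation of quantiles of the limits.

## Appendix A. Proofs of Proposition 2.3 and Theorem 2.4

The proofs rest on two lemmas with a common setting. Let $\mathcal J$ be a finite set of integers. For each $j\in\mathcal J$ and each finite interval $I$, let $O_j(I)\in\sigma(X_i,i\in I)$ be an event. We assume that $O_j(I)$ increases with $I$ and that $O_j(I+s)$ is the time shift of $O_j(I)$ by $s$. Let $n_j\ge r\ge1$ be integers and let $\Lambda_j\ge1$ be such that

$$\mathbb P\{O_j(I)\}\le\tfrac12\quad\text{whenever }|I|\le\Lambda_jn_j.\tag{A.1}$$

Put $E=\bigcup_{j\in\mathcal J}O_j((0,n_j])$.

**Lemma A.1.** *We have $\mathbb P(E)\le4\sum_j\Lambda_j^{-1}+2\beta_r$.*

*Proof.* Let $L_j=\lfloor\Lambda_j\rfloor$, $E_j=O_j((0,n_j])$ and $B_j=O_j((-(L_j+1)n_j,-n_j])$. By (A.1), $\mathbb P(B_j)\le\frac12$.

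For integers $2\le u\le L_j+1$, the event $E_j$ implies the shift of $B_j$ by $un_j$. Hence the shifts of $E_j\setminus B_j$ by $2ln_j$, for $0\le l\le\lfloor(L_j+1)/2\rfloor$, are pairwise disjoint. By stationarity, $\mathbb P(E_j\setminus B_j)\le2/\Lambda_j$.

Let $E_j'=E_j\setminus\bigcup_{i<j}E_i$. These events partition $E$ and depend on $(X_i)_{i\ge1}$, whereas the $B_j$ depend on $(X_i)_{i\le-r}$. Applying the definition of $\beta_r$ to the single event $\bigcup_j(E_j'\cap B_j^c)$ gives

$$\sum_j\frac2{\Lambda_j}\ge\sum_j\mathbb P(E_j'\cap B_j^c)\ge\sum_j\mathbb P(E_j')\mathbb P(B_j^c)-\beta_r\ge\tfrac12\mathbb P(E)-\beta_r.\qquad\square$$

Strong mixing does not control such a union of rectangles. We use an induction instead.

**Lemma A.2.** *Let $g\ge2$ be an integer, $L=12g$ and $\kappa=\log g/\log L$. If $\alpha_r\le1/L$ and $\sum_j\Lambda_j^{-\kappa}\le g^{-2}$, then $\mathbb P(E)\le1/(2g)$.*

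*Proof.* For $\mathcal I\subseteq\mathcal J$ and an integer $u\ge1$, let

$$E^+(\mathcal I,u)=\bigcup_{j\in\mathcal I}O_j((0,un_j]),\qquad E^-(\mathcal I,u)=\bigcup_{j\in\mathcal I}O_j((-un_j,0]).$$

*Step 1.* We show that

$$\mathbb P\{E^\mp(\mathcal I,Lu)\}\le\tfrac12\quad\Longrightarrow\quad\mathbb P\{E^\pm(\mathcal I,u)\}\le\tfrac1{2g}.\tag{A.2}$$

By the reflection $i\mapsto1-i$, it suffices to treat the upper signs. Let $B$ be the shift of $E^-(\mathcal I,Lu)$ by $-r$, and let $C=E^+(\mathcal I,u)\setminus B$. Let $\mathcal S$ be the random set of integers $s$ for which the shift of $C$ by $s$ occurs.

If $s\in\mathcal S$, then $O_j((s,s+n])$ occurs for some $j\in\mathcal I$, where $n=un_j\ge r$. For $s'\in[s+n+r,s+Ln+r]$ we have $(s,s+n]\subseteq(s'-r-Ln,s'-r]$, so $s'\notin\mathcal S$. Thus $\mathcal S$ occupies at most a fraction $2/L$ of $[s,s+Ln)$.

We now use the covering argument familiar from the ergodic theorem. Cover $\mathcal S\cap[1,N]$ by disjoint intervals of this kind, always starting at the first uncovered point. This gives

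$$|\mathcal S\cap[1,N]|\le(2/L)(N+Lu\max_jn_j).$$

Taking expectations and letting $N\to\infty$ yields $\mathbb P(C)\le2/L$. Therefore

$$\mathbb P\{E^+(\mathcal I,u)\}\,\mathbb P(B^c)\le2/L+\alpha_r\le1/(4g),$$

which proves (A.2).

*Step 2.* Let $\ell_j$ be the largest integer with $L^{\ell_j}\le\Lambda_j$. We claim that, for all integers $\ell\ge1$ and all $\mathcal I\subseteq\mathcal J$,

$$\sum_{j\in\mathcal I}g^{-\ell_j}\le g^{-\ell}\quad\Longrightarrow\quad\mathbb P\{E^\pm(\mathcal I,L^\ell)\}\le\tfrac12\ \text{ for both signs}.\tag{A.3}$$

For $\ell>\max_j\ell_j$, the premise forces $\mathcal I$ to be empty. Assume the claim for $\ell+1$, and let $\mathcal I$ satisfy the premise for $\ell$. If some $j\in\mathcal I$ has $\ell_j\le\ell$, then $\mathcal I=\{j\}$ and $\ell_j=\ell$, so (A.1) applies.

Otherwise, put the weights $g^{-\ell_j}$, in nonincreasing order, into bins of capacity $g^{-\ell-1}$, as in the proof of Kraft's theorem on prefix codes. The free space in a bin is always a multiple of the current weight, so each bin is full before the next is opened. This splits $\mathcal I$ into at most $g$ sets $\mathcal I'$ that satisfy the premise for $\ell+1$. By the induction hypothesis and (A.2), each has $\mathbb P\{E^\pm(\mathcal I',L^\ell)\}\le1/(2g)$. A union bound proves (A.3).

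Finally, $g^{-\ell_j}\le g\Lambda_j^{-\kappa}$, so $\mathcal J$ satisfies the premise for $\ell=1$. One more use of (A.2), with $u=1$, gives the result. $\square$

**Proof of Proposition 2.3.** Choose $C$ such that $\mathbb P(2\max_{k\le n}\|S_k\|>C\sqrt n)\le\frac12$ for all $n\ge1$. For $j>J$, let

$$n_j=m2^j,\qquad b_j=\varepsilon\sqrt{n_j/2}\;h(2^{j-1}),\qquad\Lambda_j=\frac{\varepsilon^2h(2^{j-1})^2}{2C^2}.$$

Let $O_j(I)$ be the event that $\|\sum_{i\in I'}\{\mathbf 1(X_i\le\cdot)-F\}\|>b_j$ for some subinterval $I'$ of $I$. Since $b_j=C\sqrt{\Lambda_jn_j}$, (A.1) holds. For $\tau\ge2^J$, the event in the proposition is contained in $\bigcup_{j>J}O_j((0,n_j])$.

By monotonicity of $h$, $I_q(h)<\infty$ is equivalent to $\sum_j\Lambda_j^{-q/2}<\infty$. In particular, $\Lambda_j\ge1$ for $j>J$ when $J$ is large. We apply the lemmas with $r=2^J$ to finite subunions and pass to the limit.

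Under (a), the probability is at most $4\sum_{j>J}\Lambda_j^{-1}+2\beta_{2^J}$, which tends to zero. Under (b), fix any $g$ so large that $\kappa\ge q/2$. For all large $J$, Lemma A.2 bounds the probability by $1/(2g)$. Neither bound depends on $m$. $\square$

**Proof of Theorem 2.4.** In each case, write $T_m$ for the statistic and $\mathcal L$ for the claimed limit. For an integer $\tau\ge2$, let $T_{m,\tau}$ and $\mathcal L_\tau$ be their restrictions to $k\le m\tau$ and $t\le\tau$.

Condition 2.1, applied with $m\tau$ in place of $m$, gives weak convergence on $[0,\tau]\times\mathcal X$. Since the limit is tight and Gaussian, the processes are asymptotically equicontinuous for its standard deviation semimetric (van der Vaart and Wellner, 1996, Example 1.5.10). The continuous mapping theorem and Slutsky's lemma then give $T_{m,\tau}\rightsquigarrow\mathcal L_\tau$ in cases (i) and (ii). In case (iii), equicontinuity and the continuity of $\Gamma$ give

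$$\max_{k\le m\tau}\|S_k^{\mathcal P_m}-S_k^{\mathcal P}\|_{\mathrm{Id}}=o_{\mathbb P}(\sqrt m),$$

so the same convergence holds.

Next,

$$0\le T_m-T_{m,\tau}\le2c_m\sup_{k>m\tau}\frac{\max_{l\le k}\|S_l\|}{\sqrt k\,h(k/m)},$$

where $c_m=1$ in case (ii) and $c_m=\|\Sigma_m^{-1}\|_{\rm op}^{1/2}=O_{\mathbb P}(1)$ otherwise. In case (iii), the norm is taken over $\mathbb R^d$. By Proposition 2.3,

$$\lim_{\tau\to\infty}\limsup_{m\to\infty}\mathbb P(T_m-T_{m,\tau}>\varepsilon)=0.$$

Hence $T_m=O_{\mathbb P}(1)$. As $\mathcal L_\tau\uparrow\mathcal L$ and $\mathbb P(\mathcal L_\tau>z)\le\limsup_m\mathbb P(T_m>z)$, the variable $\mathcal L$ is almost surely finite. Theorem 3.2 of Billingsley (1999) now gives $T_m\rightsquigarrow\mathcal L$. $\square$

## Appendix B. A general construction

**Parameters.** Let $\mathcal J\subseteq\{4,5,\dots\}$ be an infinite set of *scales*. For $j\in\mathcal J$, take integers $\lambda_j$ and $M_j$, and put $n_j=16^j$ and $b_j=4^j\lambda_j$. Take also independent stationary random subsets $\Xi_j$ of $\mathbb Z$, and put

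$$\pi_j(u)=\mathbb P(\Xi_j\cap(0,u]\ne\emptyset),\qquad\nu_j=\pi_j(1).$$

We assume that, for all scales $j<j'$,

$$1\le\lambda_j\le j,\quad4b_j\le M_j\le8^j,\quad b_{j'}\ge4b_j,\quad M_{j'}\ge M_j,\quad\nu_j\le4/n_j.\tag{B.1}$$

In particular, $M_j\nu_j\le4\cdot2^{-j}$.

**Pulses.** Define the odd function

$$a_j(i)=\frac{A_j}{i}\,\mathbf 1(b_j<|i|<M_j),\qquad A_j=b_j\Big/\sum_{b_j<i<M_j}\frac1i,$$

with $a_j(0)=0$. Then $\sum_{i>0}a_j(i)=b_j$. The harmonic sum is at least $\log\{M_j/(b_j+1)\}\ge1$, so $A_j\le b_j$ and $|a_j|\le1$. If $M_j=8^j$, the sum is at least $\log\{2^j/(2j)\}\ge(j/4)\log2$, so

$$A_j\le6b_j/j\quad\text{when }M_j=8^j.\tag{B.2}$$

Call a pair $(j,c)$ with $c\in\Xi_j$ *retained* if $\Xi_j$ misses $[c-2M_j,c)$ and, for every scale $j'>j$, $\Xi_{j'}$ misses $[c-2M_{j'},c+2M_{j'}]$. The intervals $[c-M_j,c+M_j]$ of distinct retained pairs are disjoint. With independent symmetric signs $\sigma_{j,c}$, set

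$$\mu_i=\sum_{(j,c)\text{ retained}}\sigma_{j,c}\,a_j(i-c)\in[-1,1].$$

**Observations.** Let $\psi(x)=x(1-x)$. For $|\mu|\le1$, the function $F_\mu(x)=x+\mu\psi(x)$ is a d.f. on $[0,1]$ whose density lies in $(0,2]$ on $(0,1)$. Put $X_i=F_{\mu_i}^{-1}(U_i)$, where the $U_i$ are i.i.d. standard uniform. The sets, the signs and the $U_i$ are mutually independent. The series is stationary, and its margins are uniform because $\mathbb E\mu_i=0$.

**Lemma B.1.** *Assume (B.1), that $(\mu_i)$ is ergodic, and that*

$$\lim_{R\to\infty}\sum_{j:\,2M_j>R}\nu_jA_j^2\min(1,R/b_j)=0,\tag{B.3}$$

$$\lim_{m\to\infty}\sum_{j:\,b_j>\varepsilon\sqrt m}\pi_j(m)=0\quad\text{for every }\varepsilon>0.\tag{B.4}$$

*Then Condition 2.1 holds on $\mathbb R$, and $\Sigma^{\mathcal P}$ is positive-definite for distinct points of $(0,1)$.*

*Proof.* It suffices to consider $x,y\in[0,1]$. Let

$$\Gamma_0(x,y)=\mathbb E\operatorname{Cov}\{\mathbf 1(X_0\le x),\mathbf 1(X_0\le y)\mid\mu_0\}=\min(x,y)-xy-\mathbb E(\mu_0^2)\psi(x)\psi(y).$$

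The conditional densities are positive on $(0,1)$, so $\Gamma_0$ is positive-definite at distinct points of $(0,1)$.

*Step 1: the long-run covariance is $\Gamma_0$.* Conditioning on $(\mu_i)$ gives

$$\sum_{|r|\le R}\operatorname{Cov}\{\mathbf 1(X_0\le x),\mathbf 1(X_r\le y)\}=\Gamma_0(x,y)+\psi(x)\psi(y)\sum_{|r|\le R}\mathbb E\mu_0\mu_r.$$

Since the signs are independent, the last sum equals $\sum_j\nu_j'V_j(R)$. Here $\nu_j'\le\nu_j$ is the probability that $(j,0)$ is retained and, by oddness of $a_j$,

$$V_j(R)=\sum_{|i-l|\le R}a_j(i)a_j(l)=2\sum_{i,l>0}a_j(i)a_j(l)\,\mathbf 1(|i-l|\le R<i+l).$$

Thus $V_j(R)=0$ for $R\ge2M_j$. For every $R\ge1$,

$$0\le V_j(R)\le4A_j^2\sum_{b_j<i\le l}\frac{\mathbf 1(l-i\le R<i+l)}{il}.$$

Terms with $i\le R$ occur only if $R>b_j$. Each such $i$ allows at most $2i$ values of $l$, all larger than $R/2$, so these terms total at most $4$. Each $i>R$ allows at most $2R$ values of $l$, so those terms total at most $2R/\max(R,b_j)$. Hence $V_j(R)\le24A_j^2\min(1,R/b_j)$, and (B.3) gives $\Gamma=\Gamma_0$.

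*Step 2: the pulses are negligible.* Write

$$S_k(x)=Z_k(x)+\psi(x)\sum_{i=1}^k\mu_i,\qquad Z_k(x)=\sum_{i=1}^k\{\mathbf 1(X_i\le x)-F_{\mu_i}(x)\}.\tag{B.5}$$

A complete pulse sums to zero, so scale $j$ contributes at most $2b_j$ to $|\sum_{i=1}^k\mu_i|$. By (B.1), the scales with $b_j\le\varepsilon\sqrt m$ contribute at most $3\varepsilon\sqrt m$ in total.

A larger scale contributes nothing for $k\le m$ unless $\Xi_j$ meets $(-M_j,m+M_j]$. This has probability at most $\pi_j(m)+8\cdot2^{-j}$. By (B.4), $\max_{k\le m}|\sum_{i=1}^k\mu_i|=o_{\mathbb P}(\sqrt m)$.

*Step 3: the FCLT for $Z$.* Condition on $(\mu_i)$. The summands of $Z_k$ are then independent and bounded. Their covariances are quadratic polynomials in $\mu_i$. By the ergodic theorem and Lindeberg's theorem, the finite-dimensional laws of $m^{-1/2}Z_{\lfloor ms\rfloor}(x)$ converge to those of $K$, for almost every $(\mu_i)$.

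For tightness, we use the bracketing central limit theorem for independent arrays (van der Vaart and Wellner, 1996, Theorem 2.11.9). It gives asymptotic equicontinuity of the centered sums under a Lindeberg condition, asymptotic mean-square equicontinuity, and a vanishing bracketing entropy integral. We check these three conditions for

$$f_{mi}(s,x)=m^{-1/2}\mathbf 1(i\le ms)\mathbf 1(X_i\le x).$$

- The envelopes are bounded by $m^{-1/2}$.
- We have $\sum_i\mathbb E\{f_{mi}(s,x)-f_{mi}(t,y)\}^2\le|s-t|+m^{-1}+2|x-y|$.
- Group the values of $\lfloor ms\rfloor$ into runs of length $\lfloor m\varepsilon^2/2\rfloor+1$, and split the range of $x$ into intervals of length at most $\varepsilon^2/4$. This gives $O(\varepsilon^{-4})$ cells, uniformly in $m$. On each cell, the expected squared oscillations of the $f_{mi}$ sum to at most $\varepsilon^2$.

By dominated convergence, finite-dimensional convergence and asymptotic equicontinuity also hold unconditionally. Together with Step 2, this proves the lemma. $\square$

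**Lemma B.2.** *Assume (B.1). Let $\alpha_r^\Xi$ and $\beta_r^\Xi$ be the mixing coefficients of the series $i\mapsto(\mathbf 1(i\in\Xi_j))_{j\in\mathcal J}$, and let*

$$e_r=6\sum_{j:\,3M_j\ge r}M_j\nu_j.$$

*Then $e_r\to0$, and the coefficients of $(X_i,\mu_i)$ satisfy $\alpha_{3r}\le\alpha_r^\Xi+2e_r$ and $\beta_{3r}\le\beta_r^\Xi+2e_r$.*

*Proof.* The first claim follows from $M_j\nu_j\le4\cdot2^{-j}$.

Deleting points $c\in\Xi_j$ with $|c-i|>3M_j$, at any scales, does not change $\mu_i$. Let $Y^-$ be $(X_i,\mu_i)_{i\le0}$ computed after deleting all points $c>r$. Let $Y^+$ be $(X_i,\mu_i)_{i\ge3r}$ computed after deleting all points $c\le2r$. Each differs from the original with probability at most $e_r/2$. This replacement changes the joint law by at most $e_r$ in total variation, and likewise the product of the two laws.

The variables $Y^-$ and $Y^+$ use disjoint families of signs and uniforms. Their dependence coefficients are therefore at most $\alpha_r^\Xi$ and $\beta_r^\Xi$. $\square$

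Let $E_j$ be the event that $\Xi_j$ meets $(n_j,2n_j]$. These events are independent, and $\mathbb P(E_j)=\pi_j(n_j)$.

**Lemma B.3.** *Assume (B.1). Almost surely, for all sufficiently large $j\in\mathcal J$ such that $E_j$ occurs,*

$$T_m^x(h)\ge\frac{\lambda_j\psi(x)}{3h(3n_j/m)}-\frac16\qquad\text{for all }m\le n_j/2\text{ and }x\in(0,1).\tag{B.6}$$

*In particular, (3.1) holds almost surely if*

$$\sum_{j\in\mathcal J}\pi_j(n_j)=\infty\qquad\text{and}\qquad\lambda_j/h(16^{j+1})\to\infty\ \text{ along }\mathcal J.\tag{B.7}$$

*Proof.* On $E_j$, let $c$ be the first point of $\Xi_j$ in $(n_j,2n_j]$. The pair $(j,c)$ is retained unless $\Xi_j$ meets $(n_j-2M_j,n_j]$ or a larger scale interferes. By independence of the scales, the probability that $E_j$ occurs and $(j,c)$ is not retained is at most

$$5\sum_{j'\ge j}M_{j'}\nu_{j'}\le40\cdot2^{-j}.$$

Write $M=M_j$ and condition on the sets and the signs. Symmetrization, followed by Doob's inequality for the Rademacher sum ordered by the values of the $X_i$, gives

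$$\mathbb E\sup_x|Z_{c+M}(x)-Z_c(x)|\le4\sqrt M.$$

The same bound holds for the block $(c-M,c]$. By Markov's inequality, $\sup_x|Z_{c+M}(x)-2Z_c(x)+Z_{c-M}(x)|$ exceeds $4^j$ with probability at most $8\cdot2^{-j/2}$.

By the Borel–Cantelli lemma and (B.5), almost surely, for all large $j$ such that $E_j$ occurs and all $x$,

$$|S_{c+M}(x)-2S_c(x)+S_{c-M}(x)|\ge2b_j\psi(x)-4^j.$$

Take $k=c+M$ and $B_l=S_l(x)-(l/k)S_k(x)$. Since $B_k=0$, the left side equals $|B_{c-M}-2B_c|$, which is at most $3\max(|B_{c-M}|,|B_c|)$. Also $c-M\ge n_j/2\ge m$, $k\le3n_j$ and $\sqrt k\le2\cdot4^j$. As $h\ge1$, this gives (B.6).

Under (B.7), infinitely many $E_j$ occur almost surely, by the second Borel–Cantelli lemma. Since $h(3n_j/m)\le h(16^{j+1})$, (3.1) follows. $\square$

## Appendix C. Proof of Theorem 3.1

Part (b) needs a point process that clusters although its past and future are almost uncorrelated. The maximal correlation of two $\sigma$-fields is the supremum of the correlations between square-integrable variables measurable with respect to each.

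**Lemma C.1.** *Let $0<\gamma\le\frac12$, let $1\le n\le N$ be integers, and put $\delta=(n/N)^{1-\gamma}$. There is a stationary, strongly mixing random set $\Xi\subseteq\mathbb Z$ such that $\pi(u)=\mathbb P(\Xi\cap(0,u]\ne\emptyset)$ satisfies*

$$\pi(1)\le4\delta/n,\qquad\pi(n)\ge\delta/8,\qquad\pi(u)\le8\sqrt{u/N}\quad(u\ge1).$$

*The maximal correlation between $\Xi\cap(-\infty,0]$ and $\Xi\cap(0,\infty)$ is at most $C_0\gamma$, where $C_0$ is an absolute constant.*

*Proof.* Take a stationary renewal process on $\mathbb R$ whose gaps have survival function

$$H(u)=(1+u/n)^{-\gamma}e^{-u/N},$$

and round its points up to obtain $\Xi$. The gaps have a density and a finite mean $\theta=\int_0^\infty H$. The forward recurrence time therefore converges in total variation from every initial state (Asmussen, 2003, Section VII.1), which gives strong mixing.

*Hitting probabilities.* We have $\pi(u)=\theta^{-1}\int_0^uH$ and

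$$\frac n{4\delta}\le NH(N)\le\theta\le\frac n\delta\int_0^\infty v^{-\gamma}e^{-v}dv\le\frac{2n}\delta.$$

The first two bounds on $\pi$ follow from $H\le1$ and $H(n)\ge\frac14$. Also $\int_0^uH\le2n^\gamma u^{1-\gamma}$, so $\pi(u)\le8(u/N)^{1-\gamma}$. This gives the third bound for $u\le N$, and it is trivial for $u>N$.

*Maximal correlation.* Let $U$ and $V$ be the distances from $0$ to the previous and the next renewal. The pair $(U,V)$, the earlier gaps and the later gaps are independent. It therefore suffices to bound the maximal correlation of $U$ and $V$.

Their joint density is $-H'(u+v)/\theta$, and each has density $H/\theta$. Let $Q$ be the operator on $L^2(0,\infty)$ with kernel

$$Q(u,v)=\frac{-H'(u+v)}{\sqrt{H(u)H(v)}}=\Big(\frac\gamma{n+u+v}+\frac1N\Big)e^{-(u+v)/(2N)}\chi(u,v),$$

where

$$\chi(u,v)=\left\{\frac{\sqrt{(n+u)(n+v)}}{n+u+v}\right\}^\gamma\le1.$$

With the unit vector $\phi=\sqrt{H/\theta}$, we have $\mathbb Ef_1(U)f_2(V)=\langle f_1\phi,Q(f_2\phi)\rangle$. So $Q$ is a self-adjoint contraction, $Q\phi=\phi$, and the maximal correlation is the norm of $Q$ on $\phi^\perp$.

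Let $Q_0(u,v)=N^{-1}e^{-(u+v)/(2N)}$, a kernel of rank one. Since $1-\chi\le\log(1/\chi)\le\gamma\log\{(u+v)/\sqrt{uv}\}$,

$$|Q(u,v)-Q_0(u,v)|\le\frac\gamma{u+v}+\gamma\,Q_0(u,v)\log\frac{u+v}{\sqrt{uv}}.$$

The first kernel on the right has norm less than $4\gamma$ by Hilbert's inequality. After rescaling by $N$, the second has Hilbert–Schmidt norm

$$\gamma\Big(\int_0^\infty\!\!\int_0^\infty e^{-u-v}\log^2\frac{u+v}{\sqrt{uv}}\,du\,dv\Big)^{1/2}<\infty.$$

Hence $\|Q-Q_0\|\le C_0\gamma$.

Let $f\perp\phi$ be a unit vector. Some unit vector $w=c_1\phi+c_2f$ satisfies $Q_0w=0$. Since $Qf\perp\phi$ and $\|Qf\|\le1$,

$$\|Qf\|^2\le c_1^2+c_2^2\|Qf\|^2=\|Qw\|^2\le(C_0\gamma)^2.\qquad\square$$

**Proof of Theorem 3.1(a).** Let $h_j=\lceil h(16^{j+1})\rceil$. As $I_2(h)=\infty$, we have $\sum_jh_j^{-2}=\infty$. Choose nondecreasing positive integers $\omega_j\to\infty$ such that $\sum_j\omega_j^{-3}h_j^{-2}=\infty$. Set

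$$\lambda_j=\omega_jh_j,\qquad\mathcal J=\{j\ge4:\lambda_j\le j\},\qquad M_j=4b_j.$$

Indices with $\lambda_j>j$ contribute a finite amount to $\sum_j(\omega_j\lambda_j^2)^{-1}$, so this series still diverges over $\mathcal J$.

Let $\Xi_j$ contain each integer independently with probability $\nu_j=(\omega_jb_j^2)^{-1}$. Then (B.1) holds. The sums in (B.3) and (B.4) are at most

$$\sum_{8b_j>R}\frac R{\omega_jb_j}\qquad\text{and}\qquad\sum_{b_j>\varepsilon\sqrt m}\frac m{\omega_jb_j^2}.$$

Both tend to zero, because $b_j$ grows at least geometrically and $\omega_j\to\infty$. For the same reason,

$$e_r=24\sum_{12b_j\ge r}(\omega_jb_j)^{-1}=o(1/r).$$

Since $\beta_r^\Xi=0$, Lemma B.2 gives $\beta_r=o(1/r)$, and hence ergodicity. Finally, $\pi_j(n_j)\ge(2\omega_j\lambda_j^2)^{-1}$, so (B.7) holds. Lemmas B.1 and B.3 complete the proof. $\square$

**Proof of Theorem 3.1(b).** For each $i\ge8$, there are infinitely many integers $J$ with $h(16^{J+1})\le J^{1/2+1/i}$. Otherwise $I_q(h)$ would be finite for $2/(1+2/i)<q<2$. Starting from $J_7=4$, choose such integers $J_i$ inductively, so large that

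$$J_i\ge J_{i-1}^2,\qquad\lceil iJ_i^{1/2+1/i}\rceil\le J_i/2,\qquad J_i^{4/i^2}\ge8i^3.$$

Let $\mathcal J$ be the union of the blocks $(J_i/2,J_i]$, $i\ge8$. For $j$ in block $i$, put

$$\lambda_j=\lceil iJ_i^{1/2+1/i}\rceil,\qquad M_j=8^j.$$

Take $\Xi_j$ from Lemma C.1 with $\gamma=\gamma_j=2/i$, $n=n_j$ and $N=ib_j^2$. The corresponding value of $\delta$ is $\delta_j=(i\lambda_j^2)^{-(1-2/i)}$. The $\lambda_j$ are nondecreasing, and (B.1) holds.

By (B.2) and $\gamma_j\le\frac14$,

$$\nu_jA_j^2\le144\,\delta_j\lambda_j^2/j^2\le144\,\lambda_j^{2\gamma_j}/j^2\le144\,j^{-3/2},$$

which gives (B.3). The bound $\pi_j(m)\le8\sqrt m/(\sqrt i\,b_j)$ and the geometric growth of $b_j$ give (B.4).

Next, $\lambda_j\ge i\,h(16^{j+1})$ and

$$\delta_j\ge(4i^3J_i^{1+2/i})^{-(1-2/i)}\ge\frac{J_i^{-1+4/i^2}}{4i^3}\ge\frac2{J_i}.$$

Each block thus contributes at least $\frac18$ to $\sum_j\pi_j(n_j)$, so (B.7) holds.

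It remains to check strong mixing. For countably many independent pairs of $\sigma$-fields, the strong mixing coefficient of the joins is at most the sum of the individual coefficients. The maximal correlation of the joins equals the supremum of the individual ones. The latter is the Csáki–Fischer theorem; see Theorem 5.1 of Bradley (2005) for both facts. The strong mixing coefficient never exceeds the maximal correlation, so for every $J$,

$$\alpha_r^\Xi\le\sum_{j\le J}\alpha_r^{\Xi_j}+C_0\sup_{j>J}\gamma_j.$$

Letting $r\to\infty$ and then $J\to\infty$ gives $\alpha_r^\Xi\to0$. By Lemma B.2, $(X_i,\mu_i)$ is strongly mixing, hence ergodic. Lemmas B.1 and B.3 complete the proof. $\square$

**Proof of Theorem 3.1(c).** For $i=1,2,\dots$ we build a block of $i^2$ scales. First choose integers $1=u_1<\dots<u_{i^2}$ and $\lambda^{(1)},\dots,\lambda^{(i^2)}$ recursively, so that

$$\lambda^{(l)}=\lceil i\,h(3\cdot16^{u_l})\rceil,\qquad4^{u_{l+1}}\ge4^{u_l+1}\lambda^{(l)}.$$

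Then choose $J_i\ge4$ so large that $J_i^{1/4}\ge\lambda^{(l)}$ for all $l$, and $4^{J_i}\ge b_j$ for all scales $j$ in earlier blocks. Block $i$ consists of the scales $j=J_i+u_l$, with $\lambda_j=\lambda^{(l)}$ and $M_j=8^j$. Put $m_i=16^{J_i}$. Any two scales $j<j'$ satisfy $4^{j'}\ge4b_j$, so $b_{j'}\ge4b_j$ and $n_{j'}\ge b_j^2$.

For $j$ in block $i$, let $\Theta_j$ contain each integer independently with probability $(ib_j^2)^{-1}$, and set

$$\Xi_j=\{s+tn_j:\ s\in\Theta_j,\ t=0,\dots,\lambda_j^2-1\}.$$

Then $(X_s,\mu_s)_{s\in\mathbb Z}$ is a function of the shifts of an i.i.d. sequence, so it is ergodic. Counting the relevant sites of $\Theta_j$ gives

$$\nu_j\le\frac1{in_j},\qquad\pi_j(u)\le\frac1i\min\Big(\frac u{n_j},\,1+\frac u{b_j^2}\Big),\qquad\mathbb P(E_j^c)=\Big(1-\frac1{ib_j^2}\Big)^{b_j^2}\le e^{-1/i}.$$

Thus (B.1) holds. By (B.2), $\nu_jA_j^2\le36\lambda_j^2/j^2\le36j^{-3/2}$, which gives (B.3).

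For (B.4), let $j_1$ be the first scale with $b_{j_1}>\varepsilon\sqrt m$, and let $i_1$ be its block. Then $\pi_{j_1}(m)\le(1+\varepsilon^{-2})/i_1$. All later scales have $n_j>\varepsilon^2m$, so together they contribute at most $2\varepsilon^{-2}/i_1$. As $i_1\to\infty$ with $m$, (B.4) holds and Lemma B.1 applies.

The probability that no $E_j$ occurs in block $i$ is at most $e^{-i}$. Almost surely, then, every sufficiently late block $i$ contains a scale $j$ for which $E_j$ occurs. For that scale, $m_i\le n_j/2$ and $\lambda_j\ge i\,h(3n_j/m_i)$. By (B.6), almost surely, for all large $i$,

$$T_{m_i}^x(h)\ge\frac{i\,x(1-x)}3-\frac16\qquad\text{for all }x\in(0,1).\qquad\square$$

## References

Asmussen, S. (2003). *Applied Probability and Queues*, 2nd ed. Springer.

Berbee, H. (1987). Convergence rates in the strong law for bounded mixing sequences. *Probab. Theory Related Fields* 74, 255–270.

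Berkes, I. and Philipp, W. (1998). Limit theorems for mixing sequences without rate assumptions. *Ann. Probab.* 26, 805–831.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* 2, 107–144.

Bücher, A. (2015). A note on weak convergence of the sequential multivariate empirical process under strong mixing. *J. Theoret. Probab.* 28, 1028–1037.

Chu, C.-S. J., Stinchcombe, M. and White, H. (1996). Monitoring structural change. *Econometrica* 64, 1045–1065.

Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 30, 63–82.

Giraudo, D. (2016). Integrability conditions on coboundary and transfer function for limit theorems. *ALEA* 13, 399–415.

Giraudo, D. and Volný, D. (2014). A strictly stationary β-mixing process satisfying the central limit theorem but not the weak invariance principle. *Stochastic Process. Appl.* 124, 3769–3781.

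Gösmann, J., Kley, T. and Dette, H. (2021). A new approach for open-end sequential change point monitoring. *J. Time Series Anal.* 42, 63–84.

Holmes, M. and Kojadinovic, I. (2021). Open-end nonparametric sequential change-point detection based on the retrospective CUSUM statistic. *Electron. J. Stat.* 15, 2288–2335.

Holmes, M., Kojadinovic, I. and Verhoijsen, A. (2022). Multi-purpose open-end monitoring procedures for multivariate observations based on the empirical distribution function. arXiv:2201.10311.

Kirch, C. and Weber, S. (2018). Modified sequential change point procedures based on estimating functions. *Electron. J. Stat.* 12, 1579–1613.

Kutta, T. and Kokoszka, P. (2025). Prokhorov metric convergence of the partial sum process for reconstructed functional data. arXiv:2506.21172.

Menchoff, D. (1923). Sur les séries de fonctions orthogonales. *Fund. Math.* 4, 82–105.

Rio, E. (1995). The functional law of the iterated logarithm for stationary strongly mixing sequences. *Ann. Probab.* 23, 1188–1203.

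van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Volný, D. and Samek, P. (2000). On the invariance principle and the law of iterated logarithm for stationary processes. In *Mathematical Physics and Stochastic Analysis*, 424–438. World Scientific.

Zhang, Y., Kutta, T. and Shao, X. (2026). Online change-point monitoring for object-valued time series. arXiv:2609.10889.
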